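# Sampling Deep Generative Models via the Underdamped Langevin Algorithm: A Sharp Friction Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the underdamped Langevin algorithm, the sampler inside stochastic approximate gradient descent (SAGD), stays stable on the latent posterior of a deep generative model. Consider softplus or ReLU decoders with Lipschitz constant $\Lambda$ and noise variance $\sigma^2$. We prove that a step size that works for all such decoders exists if and only if the friction exceeds $\sqrt{1+\Lambda^2/\sigma^2}-1$. Below this threshold, we construct a decoder of depth at most $L$ on which the chain almost surely escapes to infinity for every step size that is not exponentially small in $L$. A converse theorem shows that the exponential scale is the right one. The instability is a resonance between the step size and the folds of the network. It also affects the usual splitting integrators, but not the overdamped algorithm. Finally, we show that random flight times remove it and restore the convergence guarantee of SAGD at any depth.

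## 1 Introduction

Fitting a latent variable model by maximum likelihood requires expectations under the posterior of the latent variable. The SAGD method of Qiu and Wang (2020) estimates them with the underdamped Langevin algorithm. Its analysis rests on a stability theorem: if the potential is smooth, dissipative and has a bounded Hessian, then below an explicit step size all moments of the chain stay bounded. Qiu and Wang apply this to a variational autoencoder whose decoder is a single softplus layer (their Corollary 1), and remark that several layers can be treated in the same way.

However, the Hessian bound does not survive even one more linear layer. For $h(z)=a(z_1)+a(z_2)$ with $a$ the softplus function, the potential $V=(\|z\|^2+h^2)/2$ has $\partial_2^2V(z_1,0)\to\infty$ as $z_1\to\infty$. This may look like a technicality. The gradient is still dissipative and grows only linearly, and for the overdamped algorithm these two properties give a stable step size that depends only on the Lipschitz constant of the decoder. It is natural to ask whether the underdamped algorithm behaves in the same way, or whether depth itself restricts its step size.

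In this article we show that the answer changes at an explicit value of the friction. Our main contributions are the following:

- We find the region of frictions and step sizes for which the algorithm is stable on all decoders with a given Lipschitz constant. It is empty unless the friction exceeds a sharp threshold.
- Below the threshold, we construct a single decoder of depth at most $L$ and width $O(L)$ on which the algorithm diverges for all step sizes above $C2^{-L/10}$. We also prove stability for every deep decoder at an explicit, exponentially small step size.
- We show that a randomized version of the sampler has a step size restriction free of depth and satisfies the error bounds that SAGD needs.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm, and use the same symbols for the induced matrix norms. The rotation of $\mathbb R^2$ by the angle $\theta$ is $R_\theta$. The letters $c,C,c',C'$ denote positive constants that may change from line to line.

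## 2 Related Work

Explicit Langevin schemes are known to be transient when the gradient grows superlinearly, or when the step is too large for the quadratic growth of the potential (Roberts and Tweedie 1996; Mattingly, Stuart, and Higham 2002). For the overdamped algorithm, dissipativity and linear growth control the moments without any smoothness (Johnston et al. 2025). For the underdamped algorithm, results beyond Lipschitz gradients have used taming and strong convexity (Johnston, Lytras, and Sabanis 2023; Lytras and Mertikopoulos 2025). We are not aware of earlier examples in which it diverges at arbitrarily small steps with the growth and dissipativity rates held fixed.

The closest work comes from the study of momentum methods. Goujaud, Taylor, and Dieuleveut (2023) construct planar cycles of the heavy-ball method, and Bou-Rabee (2026) turns them into metastable orbits of kinetic Langevin splittings; see also Sharma (2026). Our spiralling orbits share the rotational symmetry of those cycles. Their potentials have bounded Hessians, so a step size determined by the curvature bounds removes the cycles. In our class, below the friction threshold, no step size does so, and the chain is transient.

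The sufficiency half of our Theorem 1 is an application of the circle criterion, which Lessard, Recht, and Packard (2016) and Ugrinovskii, Petersen, and Shames (2022) used for momentum methods. A friction threshold of the same form governs synchronous contraction of the diffusion for smooth strongly convex potentials (Monmarché 2020). What is new here is that Lipschitz networks attain the criterion as a true boundary of stability, although the diffusion is stable on both sides of it.

Our construction combines two classical ideas. One is repeated folding of the plane (Ben-Tal and Nemirovski 2001; Montúfar et al. 2014), and the other is the instability of a rotating anisotropic well (see Kirillov 2011). The remedy also has precedents. Randomized integration times appear in Mackenzie (1989) and Shen and Lee (2019), and velocity updates at random times in Monmarché, Rousset, and Zitt (2020). The identity (6) below was used in nonsmooth optimization by Zhang and Cutkosky (2024).

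## 3 The Underdamped Langevin Algorithm on Deep Decoders

A *decoder* of depth $L$ on $\mathbb R^r$ is a map
$$h=\ell_L\circ a\circ\ell_{L-1}\circ\cdots\circ a\circ\ell_0,\qquad \ell_i(y)=M_iy+b_i .$$
The activation $a$ acts coordinatewise and is either $\log(1+e^y)$ or $\max(y,0)$. All results hold for both choices.

Let $J(z)$ be the Jacobian given by the chain rule, with $a'(0)=1/2$ for ReLU. Along any line, $t\mapsto h(z+tv)$ has derivative $J(z+tv)v$ for almost every $t$, because a Lipschitz function has derivative zero almost everywhere on its zero set.

We consider the model $Z\sim N(0,I_r)$, $X\mid Z\sim N(h(Z),\sigma^2I)$, under one assumption.

**Assumption 1.** $\|J(z)\|\le\Lambda$ for all $z$, where $\Lambda>0$.

Put $\kappa=1+\Lambda^2/\sigma^2$. Given the observation $x$, we replace $h$ by $(h-x)/\sigma$, which changes only the last layer. The posterior is then $\pi\propto e^{-V}$ with
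$$V(z)=\tfrac12\|z\|^2+\tfrac12\|h(z)\|^2,\qquad \|J\|^2\le\kappa-1 .$$
Let $\mathcal H(\kappa)$ be the class of all such normalized decoders, of any size.

Since $a(y)-ya'(y)$ is bounded, induction over the layers shows that
$$B:=\sup_z\|h(z)-J(z)z\|<\infty. \tag{1}$$
Hence $\nabla V:=z+J^{\mathrm T}h$ has the form
$$\nabla V(z)=A(z)z+e(z),\qquad I\preceq A(z)=I+J^{\mathrm T}J\preceq\kappa I,\qquad \|e(z)\|\le\sqrt\kappa B. \tag{2}$$
For softplus decoders, $V$ therefore satisfies all assumptions of the stability theorem of Qiu and Wang except the Hessian bound.

With friction $\gamma>0$, step size $\delta>0$ and independent $\eta_k\sim N(0,I_r)$, the algorithm updates $W_k=(\xi_k,\rho_k)$ by
$$\xi_{k+1}=\xi_k+\delta\rho_k,\qquad \rho_{k+1}=(1-\gamma\delta)\rho_k-\delta\nabla V(\xi_k)+\sqrt{2\gamma\delta}\,\eta_k. \tag{3}$$
We call it *stable* if for every $l\ge1$ there are $C,c>0$ such that, for all $k$ and $W_0$,
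$$\mathbb E\|W_k\|^{2l}\le C\left(1+\|W_0\|^{2l}e^{-ck}\right).$$
We say that it *diverges* if, for every $W_0$, we have $\|W_k\|\to\infty$ almost surely and $\liminf_k\|W_k\|^{1/k}>1$ with positive probability. A divergent chain has no invariant distribution, and its estimate $K^{-1}\sum_{k<K}\|\xi_k\|^2$ of the posterior second moment tends to infinity.

For comparison, (2) shows that the overdamped update $\xi\mapsto\xi-\delta\nabla V(\xi)+\sqrt{2\delta}\eta$ is stable on all of $\mathcal H(\kappa)$ when $\delta<2/\kappa$. Our first theorem gives the corresponding region for (3). Define
$$S=\frac{\kappa+1}2,\qquad \Delta=\gamma^2+2\sqrt{\kappa(1-\gamma\delta+S\delta^2)}-S(2+\gamma\delta).$$

**Theorem 1.** *Let $\gamma\delta\le1$.*

*(a) If $\delta\kappa<\gamma$ and $\Delta>0$, then (3) is stable for every $h\in\mathcal H(\kappa)$.*

*(b) If $\delta\kappa>\gamma$ or $\Delta<0$, then (3) diverges for some $h\in\mathcal H(\kappa)$ with $r=2$ and width at most $4$.*

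*Moreover, some $\delta>0$ makes (3) stable on all of $\mathcal H(\kappa)$ if and only if $\gamma>\sqrt\kappa-1$.*

The condition $\delta\kappa<\gamma$ is already needed for linear decoders, and a small step always meets it. The condition $\Delta>0$ is a nonlinear effect, and at low friction no step meets it.

The mechanism is as follows. A network that folds the plane about $\log_2N$ times produces a potential made of $2N$ thin wedges, each the mirror image of its neighbours. The tangential force changes sign from one wedge to the next, so it does no net work around a circle. A chain with a fixed step can land in every second wedge. It then feels a steady torque and spirals outward.

In Theorem 1 the decoder depends on $\delta$, so tuning the step to a given model might still seem to help. The next theorem shows that one small network defeats all step sizes down to an exponentially small one. Write $\Pi(h)=\prod_{i=0}^L\|M_i\|_1$.

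**Theorem 2.** *Let $\gamma<\sqrt\kappa-1$. There is $C=C(\gamma,\kappa)$ such that for every $L\ge C$, some $h\in\mathcal H(\kappa)$ has depth at most $L$, width and latent dimension at most $CL$, and $\Pi(h)\le C^L$, and makes (3) diverge for every*
$$\delta\ge C\,2^{-L/10}.$$

Conversely, an exponentially small step is enough.

**Theorem 3.** *For every $\gamma>0$ there is $c=c(\gamma,\kappa)>0$ such that (3) is stable for every $h\in\mathcal H(\kappa)$ of depth $L$ whenever*
$$\delta\le\frac{c}{1+\sqrt r\,2^L\,\Pi(h)}.$$

The moment bound of Qiu and Wang thus does extend to each fixed deep decoder, even though the Hessian hypothesis fails. For the decoders of Theorem 2, however, the supremum of the stable step sizes is $2^{-\Theta(L)}$.

A more accurate integrator does not avoid the resonance. Consider any scheme
$$\xi_{k+1}=\xi_k+c_1\rho_k-c_2\nabla V(\xi_k)+\eta_k',\qquad \rho_{k+1}=c_3\rho_k-c_4\nabla V(\xi_k)+\eta_k'', \tag{4}$$
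where the pairs $(\eta_k',\eta_k'')$ are i.i.d. Gaussian, $c_1,c_4=\delta+o(\delta)$, $c_2=o(\delta)$ and $c_3=1-\gamma\delta+o(\delta)$. This covers the exponential Euler scheme. It also covers BAOAB, OBABO and UBU when the state is recorded at each gradient evaluation.

**Theorem 4.** *Let $\gamma<\sqrt\kappa-1$. For all sufficiently small $\delta$ there is $h\in\mathcal H(\kappa)$ with $r=2$, width $4$ and depth at most $\log_2(1/\delta)+C$ such that, from every point of a nonempty open set, (4) satisfies $\liminf_k\|W_k\|^{1/k}>1$ with probability at least $1/2$.*

## 4 Application: SAGD with Random Flight Times

The resonance needs regularly spaced gradient evaluations, which suggests randomizing them. Let $\tau_k$ be i.i.d. exponential variables with mean $\delta$, independent of the $\eta_k$, and set
$$\xi_{k+1}=\xi_k+\tau_k\rho_k,\qquad \rho_{k+1}=(1-\gamma\delta)\rho_k-\delta\nabla V(\xi_{k+1})+\sqrt{2\gamma\delta}\,\eta_k. \tag{5}$$
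Each step still costs one gradient. For a locally Lipschitz $f$ whose derivative has polynomial growth, integration by parts gives
$$\mathbb Ef(\tau_k)-f(0)=\delta\,\mathbb Ef'(\tau_k). \tag{6}$$
So on average the sampled force accounts exactly for the change in potential energy, however rough $V$ is.

Let $\pi_W=\pi\otimes N(0,I_r)$, $\bar\varphi=\int\varphi\,\mathrm d\pi_W$ and $\hat\varphi=K^{-1}\sum_{k<K}\varphi(W_k)$.

**Theorem 5.** *Let $\gamma>0$, $h\in\mathcal H(\kappa)$, and let $l\ge1$ be an integer. There are $\delta_0=\delta_0(\gamma,\kappa,l)>0$ and $C'=C'(\gamma,\kappa,l,r,B,\|W_0\|)$ such that the following holds for $\delta\le\delta_0$. The chain (5) satisfies $\sup_k\mathbb E\|W_k\|^{4l}\le C'$, and every measurable $\varphi$ with $|\varphi(w)|\le1+\|w\|^{2l}$ satisfies*
$$|\mathbb E\hat\varphi-\bar\varphi|\le C'\Big(\frac1{K\delta}+\delta\Big),\qquad \mathbb E(\hat\varphi-\bar\varphi)^2\le C'\Big(\frac1{K\delta}+\delta^2\Big).$$

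The convergence proofs of Qiu and Wang (their Theorems 3 and 4) use the sampler only through these two bounds, so they carry over to (5). For example, let $F(\theta)=\mathbb E_\pi f(\theta;\xi)$ be convex and Lipschitz on a compact convex set. Suppose $\nabla F=\mathbb E_\pi\nabla_\theta f$, where $\nabla_\theta f$ has polynomial growth in $\xi$ uniformly in $\theta$. Then SAGD with $\delta_t=\delta_0/\sqrt t$, $K_t=t$ and learning rate proportional to $1/\sqrt t$ has expected excess objective $O(1/\sqrt T)$ after $T$ updates. This schedule does not depend on the depth of the decoder, and no smoothness in $\xi$ is needed.

## 5 Conclusion

A Lipschitz bound on the decoder yields a safe step size for the underdamped Langevin algorithm exactly when $\gamma>\sqrt{1+\Lambda^2/\sigma^2}-1$. Below this value, depth can force an exponentially small step, and random flight times remove that restriction.

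Two questions remain. First, our decoders are worst-case constructions, and we have not estimated the time needed to reach the resonance from the bulk of the posterior, which may be very long. Second, we have not optimized the exponent $1/10$, nor decided the boundary cases of Theorem 1(a) and (b).

## Appendix

### A.1 Technical Lemmas

For an integer $N\ge2$, let $\mathcal C_N=\{z\in\mathbb R^2\setminus\{0\}:0<\arg z<\pi/N\}$. A *subcone* is a closed cone contained in $\mathcal C_N\cup\{0\}$. Let $F_N^0(z)$ be the point with norm $\|z\|$ and argument $\operatorname{dist}(\arg z,\frac{2\pi}N\mathbb Z)$.

**Lemma 1.** *There is a network $F_N:\mathbb R^2\to\mathbb R^2$ of width $4$ and depth at most $\log_2N+2$, with weights bounded by an absolute constant, such that $F_N-F_N^0$ is bounded and its Jacobian satisfies $\|J_N\|\le1$. For $\theta\in\frac{2\pi}N\mathbb Z$, we have $J_N(R_\theta y)\to R_{-\theta}$ as $y\to\infty$ in any subcone.*

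Call a real $4\times4$ matrix $T$ *expanding along $v$* if $v$ is a unit eigenvector for a simple eigenvalue $\lambda>1$ and all other eigenvalues have modulus less than $\lambda$.

**Lemma 2.** *Let $T$ be expanding along $v$, and let $0<d<1$. There is $\varepsilon_0>0$ with the following property. Suppose that $Y_{k+1}=TY_k+E_k$ and*
$$\|E_k\|\le\varepsilon_0\|Y_k\|+C(1+\|\eta_k\|)\quad\text{whenever }Y_k\in\{t(v+u):t>0,\ \|u\|\le d\},$$
*where the $\eta_k$ are i.i.d. Gaussian. Then for all $Y_0$ in a nonempty open set, $\liminf_k\|Y_k\|^{1/k}>1$ with probability at least $1/2$.*

*Suppose in addition that $\|T\|=O(1)$, that the other eigenvalues lie in the unit disc, and that $d$, $\lambda-1$ and all distances between the four eigenvalues are at least $c/N$. Then one can take $\varepsilon_0\ge c'N^{-8}$.*

Put $\beta=1-\gamma\delta$. For a symmetric $2\times2$ matrix $A$ and $R=R_\theta$, define
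$$T(A,\theta)=\begin{pmatrix}R^{-1}&\delta R^{-1}\\-\delta R^{-1}A&\beta R^{-1}\end{pmatrix}.$$
Its characteristic polynomial is
$$\chi(\mu)=\det\big[(\mu R-\beta I)(\mu R-I)+\delta^2A\big]. \tag{7}$$
Its eigenvectors are $(y,(\mu R-I)y/\delta)$, where $y\ne0$ lies in the kernel of the matrix in (7).

**Lemma 3.** *Let $r=2$ and $\theta\in\frac{2\pi}N\mathbb Z$. Suppose that $T(A,\theta)$ is expanding along $v=(v_\xi,v_\rho)$, and that $\mathcal C_N$ contains the closed ball of radius $d$ about $v_\xi$. If, on every subcone,*
$$\limsup_{y\to\infty}\ \max_{j\in\mathbb Z}\frac{\|R^{-j}\nabla V(R^jy)-Ay\|}{\|y\|}<\frac{\varepsilon_0}{\delta}, \tag{8}$$
*then (3) diverges.*

For a sequence of vectors $y_0,\dots,y_n$, let $d_k=y_{k+1}-y_k$ for $0\le k<n$ and $d_{-1}=d_n=0$. Put $\Phi(y)=\sum_{k=0}^n\|d_k-d_{k-1}\|_1$.

**Lemma 4.** *Every decoder of depth $L$ satisfies*
$$\sum_{k<n}\|h(y_{k+1})-h(y_k)-J(y_k)d_k\|_1\le2^L\,\Pi(h)\,\Phi(y).$$

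Finally, we use the Lyapunov function of Mattingly, Stuart, and Higham (2002),
$$\Gamma=1+V(\xi)+Q(W),\qquad Q(W)=\tfrac14\|\rho\|^2+\tfrac14\|\rho+\gamma\xi\|^2 .$$
It satisfies $1+\|W\|^2/4\le\Gamma\le C(\gamma,\kappa)\|W\|^2+1+B^2$. For any $b\in\mathbb R^r$, direct expansion gives
$$\big\langle\nabla Q(W),(\rho,-\gamma\rho-b)\big\rangle=-\langle\rho,b\rangle-\tfrac\gamma2\big(\|\rho\|^2+\langle\xi,b\rangle\big). \tag{9}$$

### A.2 Proof of Lemma 1

In an orthonormal frame $(\mathbf e,\mathbf n)$, a fold is the map $s\mathbf e+t\mathbf n\mapsto s\mathbf e-|t|\mathbf n$. First fold the lower half-plane onto the upper one. Then, for $j=\lceil\log_2N\rceil-1,\dots,0$, fold across the line at angle $2^j\pi/N$, toward smaller angles. After fold $j$ the argument lies in $[0,2^j\pi/N]$. Each reflection preserves $\operatorname{dist}(\arg z,\frac{2\pi}N\mathbb Z)$, so the composition is $F_N^0$.

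Implement each fold by the layer
$$s\mathbf e+t\mathbf n\mapsto\big(a(s)-a(-s)\big)\mathbf e-\big(a(t)+a(-t)\big)\mathbf n .$$
For both activations, $a(s)-a(-s)=s$ and $a(t)+a(-t)-|t|$ is bounded. The Jacobian is $\operatorname{diag}(1,a'(-t)-a'(t))$, which has norm at most one. This gives the first two claims.

As $y\to\infty$ in a subcone, the successive images of $R_\theta y$ stay at distance at least $c\|y\|-C$ from the fold lines. Each layer Jacobian therefore converges to that of the exact fold. Since $F_N^0=R_{-\theta}$ on $R_\theta\mathcal C_N$, the last claim follows. ∎

### A.3 Proof of Lemma 2

Write $Y=tv+u$, with $u$ in the complementary invariant subspace. Choose a norm $\|\cdot\|_*$ on this subspace and $0<g\le\lambda-1$ such that $\|Tu\|_*\le(\lambda-g)\|u\|_*$. Choose $H\ge1$ with $\|u\|\le H\|u\|_*$ and $\max(|t|,\|u\|_*)\le H\|Y\|$. Set $\varepsilon_0=gd/(8H^2)$.

Suppose that $t_k>0$, $\|u_k\|_*\le dt_k/H$ and $C(1+\|\eta_k\|)\le2\varepsilon_0t_k$. Then $Y_k$ lies in the stated cone and $\|Y_k\|\le2t_k$, so $H\|E_k\|\le gdt_k/(2H)$. Hence
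$$t_{k+1}\ge(\lambda-g/2)t_k\ge(1+g/2)t_k,\qquad \|u_{k+1}\|_*\le(\lambda-g/2)\frac{dt_k}H\le\frac{dt_{k+1}}H .$$
For large $t_0$, a union bound shows that $C(1+\|\eta_k\|)\le2\varepsilon_0t_0(1+g/2)^k$ holds for all $k$ with probability at least $1/2$. Induction proves the first assertion.

Under the additional hypotheses, the spectral projectors $P_i=\prod_{j\ne i}(T-\mu_j)/(\mu_i-\mu_j)$ have norm $O(N^3)$. Take $\|u\|_*=\max_i\|P_iu\|$, $g=\lambda-1$ and $H=O(N^3)$. ∎

### A.4 Proof of Lemma 3

By (8), the rotated chain $Y_k=(R^{-k}\xi_k,R^{-k}\rho_k)$ satisfies the hypothesis of Lemma 2 with $T=T(A,\theta)$. So the shift-invariant event $\mathcal E=\{\liminf_k\|W_k\|^{1/k}>1\}$ has probability at least $1/2$ from every point of a nonempty open set.

Given $W_0$, the position $\xi_1$ is deterministic. Thus $W_2$ is Gaussian with a fixed nonsingular covariance and a mean that is locally bounded in $W_0$. It follows that $\mathbb P_w(\mathcal E)$ is bounded away from zero for $w$ in any bounded set.

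By Lévy's zero-one law, $\mathbb P_{W_k}(\mathcal E)\to\mathbf 1_{\mathcal E}$ almost surely. Outside $\mathcal E$ this forces $\|W_k\|\to\infty$, and on $\mathcal E$ the same holds by definition. ∎

### A.5 Proof of Lemma 4

For a scalar sequence and $0\le k<n$, convexity of $a$ gives
$$e_k:=a(y_{k+1})-a(y_k)-a'(y_k)d_k\ge0,\qquad e_k':=a'(y_{k+1})d_k-a(y_{k+1})+a(y_k)\ge0 .$$
Set both to zero for other $k$. Summation by parts yields
$$\sum_k(e_k+e_k')=\sum_{k=0}^na'(y_k)(d_{k-1}-d_k)\le\Phi(y).$$
The $k$-th second difference of $a(y)$ is $a'(y_k)(d_k-d_{k-1})+e_k+e_{k-1}'$. Hence $\Phi(a(y))\le2\Phi(y)$.

Now follow two quantities through the network: $\Phi$ of the current layer, and its summed linearization error $E$, which is zero at the input. An activation maps $(\Phi,E)$ to at most $(2\Phi,E+\Phi)$, because $0\le a'\le1$. The layer $\ell_i$ multiplies both by at most $\|M_i\|_1$. The claim follows by induction. ∎

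### A.6 Proof of Theorem 1

**Linear instability.** Let $\delta\kappa>\gamma$, with no restriction on $\gamma\delta$. Take $h(z)=\sqrt{\kappa-1}\,z_1$, written with $z_1=a(z_1)-a(-z_1)$. The first coordinates of $(\xi_k,\rho_k)$ form a Gaussian autoregression whose matrix has determinant $\beta+\delta^2\kappa>1$. It therefore has an eigenvalue $\mu$ with $|\mu|>1$.

A corresponding left eigenvector $\ell$ has a nonzero velocity entry. So $\mu^{-k}\ell(W_k)$ converges almost surely to a nonconstant Gaussian variable, which is almost surely nonzero. The chain diverges.

**A polynomial identity.** From now on let $\delta\kappa\le\gamma$ and $\gamma\delta\le1$. Put
$$D=\frac{\kappa-1}2,\qquad p(\zeta)=(\zeta-1)(\zeta-\beta)+\delta^2S,\qquad p_0=p(0)=1-\gamma\delta+S\delta^2 .$$
Since $0<p_0<1$ and $p(\pm1)>0$, both roots of $p$ lie in the open unit disc.

For $|\zeta|=1$, let $u=|\zeta-1|^2/\delta^2$. Then
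$$|\zeta-\beta|^2=\delta^2(\gamma^2+\beta u),\qquad 2\operatorname{Re}[(\zeta-1)(\zeta-\beta)]=\delta^2u(\delta^2u-2-\gamma\delta).$$
Using $S^2-D^2=\kappa$, we obtain
$$\delta^{-4}|p(\zeta)|^2-D^2=(\sqrt{p_0}\,u-\sqrt\kappa)^2+\Delta u. \tag{10}$$

**Part (a).** By (10), $|p|>\delta^2D$ on the unit circle. Choose $q<1$, larger than the moduli of the roots of $p$, with $m:=\min_{|\zeta|=q}|p(\zeta)|>\delta^2D$. Eliminating the velocity and using (2) gives
$$\xi_{k+2}-(1+\beta)\xi_{k+1}+p_0\xi_k=-\delta^2\big(A(\xi_k)-SI\big)\xi_k+f_k,$$
where $\|f_k\|\le C(1+\|\eta_k\|)$ and $\|A(\xi_k)-SI\|\le D$. With $\xi_{-1}=\xi_{-2}=0$, the equation also holds for $k=-2,-1$, with $\|f_k\|\le C\|W_0\|$.

Write $[x]_n^2=\sum_{k=-2}^nq^{-2k}\|x_k\|^2$. Truncating the right side after index $n$ does not change $\xi_0,\dots,\xi_n$. Parseval's identity on $|\zeta|=q$ therefore gives $m[\xi]_n\le\delta^2D[\xi]_n+[f]_n$. Thus
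$$\|\xi_n\|^2\le C\sum_{k=-2}^nq^{2(n-k)}\|f_k\|^2 .$$
Minkowski's inequality and $\rho_n=(\xi_{n+1}-\xi_n)/\delta$ prove stability.

**Part (b).** It remains to treat $\Delta<0$. Since $p_0\ge S\delta^2$ and $\delta^2\kappa\le1$, the value $u=\sqrt{\kappa/p_0}$ has $\delta^2u\le1$, so it is attained on the unit circle. By (10), $\min_{|\zeta|=1}|p|<\delta^2D$.

Outside the unit disc, $|p|$ has positive derivative along every ray from the origin. Hence there is $\lambda>1$ with $\min_{|\zeta|=\lambda}|p|=\delta^2D$. On this circle,
$$|p(\lambda e^{i\theta})|^2=4p_0\lambda^2\cos^2\theta-2(1+\beta)\lambda(\lambda^2+p_0)\cos\theta+\text{const}.$$
The minimum is therefore attained only at a pair of angles $\pm\theta$ with $0\le\theta<\pi/2$. Also $\theta\ne0$, because $p(\lambda)>\delta^2S$.

Let $A=I+ww^{\mathrm T}$ with $\|w\|^2=\kappa-1$. In a complex eigenbasis of $R$, the matrix $A-SI$ is antidiagonal, and its two entries have product $D^2$. So (7) becomes
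$$\chi(\mu)=p(\mu e^{i\theta})\,p(\mu e^{-i\theta})-\delta^4D^2 .$$
Thus $\chi(\lambda)=0$ and $\chi'(\lambda)>0$. If $\chi(\mu)=0$ and $|\mu|\ge\lambda$, both $\mu e^{i\theta}$ and $\mu e^{-i\theta}$ must belong to $\{\lambda e^{\pm i\theta}\}$. Since $0<4\theta<2\pi$, this forces $\mu=\lambda$. Hence $T(A,\theta)$ is expanding.

This property is open, so we may perturb $\theta$ into $\frac{2\pi}N\mathbb Z$ for some $N\ge2$. Rotating $w$ rotates the eigenvector, so we may also arrange $v_\xi\in\mathcal C_N$. Take
$$h(z)=\langle w,F_N(z)\rangle. \tag{11}$$
By Lemma 1, $h\in\mathcal H(\kappa)$ and the left side of (8) is zero. Lemma 3 gives divergence. With $w,\theta,N$ fixed, all the conditions used are open in $\delta$, so the same decoder also works for nearby step sizes.

**The threshold.** As $\delta\to0$, we have $\Delta\to\gamma^2-(\sqrt\kappa-1)^2$. If $\gamma>\sqrt\kappa-1$, part (a) therefore applies for small $\delta$.

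If $\gamma\le\sqrt\kappa-1$ and $\delta\le\gamma/\kappa$, then $\gamma\delta<1$ and $p_0<1$. Hence $\Delta<\gamma^2-(\sqrt\kappa-1)^2\le0$, and part (b) applies. The linear example covers $\delta>\gamma/\kappa$. ∎

### A.7 Proof of Theorem 2

For each large $N$ we build a planar decoder of depth $O(\log N)$ that diverges for all $\delta\in[d_1/N,d_2/N]$, where $d_1<d_2$ are fixed. To obtain such a wide interval, we add strong curvature across each wedge. This keeps the unstable direction inside the wedge as $\delta$ varies.

**Step 1: parameters.** For $s_0>0$, set
$$\Omega_0^2=1+\gamma+\gamma s_0+s_0^2,\qquad w_1=\sqrt\gamma,\qquad w_2=-(2s_0+\gamma)\Omega_0/w_1 .$$
As $s_0\to0$, we have $w_1^2+w_2^2\to(1+\gamma)^2-1<\kappa-1$. Fix $s_0$ and then $\varepsilon>0$ so small that
$$\sqrt{w_1^2+w_2^2}+4\varepsilon/w_1<\sqrt{\kappa-1},\qquad 2\pi\varepsilon<\gamma. \tag{12}$$
For $\Omega^2>1+\gamma$, the polynomial $s^2+\gamma s+1+\gamma-\Omega^2$ has roots $s_-<0<s_+$, and $s_+=s_0$ at $\Omega=\Omega_0$. Fix a compact interval $\mathcal I$, with $\Omega_0$ in its interior, on which $\Omega^2>1+\gamma$ and
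$$|(2s_++\gamma)\Omega+w_1w_2|\le\varepsilon/2. \tag{13}$$
Let $(\mathbf e,\mathbf n)$ be the positively oriented orthonormal frame in which $\mathbf e$ bisects $\mathcal C_N$. Define
$$w=w_1\mathbf e+w_2\mathbf n,\qquad Gy=\big(\langle w,y\rangle,\sqrt{\varepsilon N}\langle\mathbf n,y\rangle\big),\qquad A=I+G^{\mathrm T}G .$$
The matrix $G$ is invertible, and $\|G\|^2=O(N)$.

**Step 2: the spectrum.** Let $\theta=2\pi/N$, $\delta=\theta/\Omega$ with $\Omega\in\mathcal I$, and $T=T(A,\theta)$. All limits in this step are as $N\to\infty$, uniformly in $\Omega$.

Put $\mu=1+\delta s$ and $\Psi=(\mu R-I)/\delta$. For bounded complex $s$, we have $\Psi\to sI+\Omega R_{\pi/2}$. In the frame $(\mathbf e,\mathbf n)$, the matrix in (7) divided by $\delta^2$ is
$$\Psi^2+\gamma\Psi+A=\begin{pmatrix}s^2+\gamma s+1+\gamma-\Omega^2+o(1)&O(1)\\(2s+\gamma)\Omega+w_1w_2+o(1)&\varepsilon N+O(1)\end{pmatrix}. \tag{14}$$
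Its determinant divided by $\varepsilon N$ tends to $(s-s_+)(s-s_-)$. By Rouché's theorem and conjugate symmetry, $T$ has two simple real eigenvalues $\mu_\pm=1+\delta s_\pm+o(\delta)$.

Let $\mu_3,\mu_4$ be the other two, and put $\alpha=\delta\varepsilon N=2\pi\varepsilon/\Omega$. By (12), $\alpha<2\pi\varepsilon<\gamma$. We have
$$\chi(0)=1+\delta(\alpha-2\gamma)+O(\delta^2),\qquad \chi(1)=\delta^3\alpha\,(s_+s_-+o(1)).$$
Dividing out the factors that belong to $\mu_\pm$ gives
$$\mu_3\mu_4=1+\delta(\alpha-\gamma)+o(\delta),\qquad(\mu_3-1)(\mu_4-1)=\alpha\delta+o(\delta).$$
Hence $\mu_3+\mu_4-2=O(\delta)$ and $(\mu_3-\mu_4)^2=-4\alpha\delta+o(\delta)$. So $\mu_3,\mu_4$ are complex conjugates inside the unit disc, with imaginary parts of order $\sqrt\delta$.

Thus $T$ is expanding with $\lambda=\mu_+$. The eigenvector is $(y,\Psi y)$ with $\Psi=O(1)$. The second row of (14), together with (13), gives $|\langle\mathbf n,y\rangle|\le|\langle\mathbf e,y\rangle|/N$ for large $N$. The wedge has half-angle $\pi/(2N)$. After choosing the sign of $v$, it therefore contains a closed ball of radius $c/N$ about $v_\xi$. Since $\|T\|=O(1)$, Lemma 2 applies with $\varepsilon_0\ge cN^{-8}$.

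**Step 3: the network.** We approximate $\|Gy\|$ with a second folding network. Fix a large $N$. In this step, $o(1)$ and $O(1)$ refer to the spatial argument tending to infinity.

Let $M=N^9$. Let $m(y)$ be the first coordinate of $F_M(y)$, and $u(y)$ its gradient. By Lemma 1 and (1),
$$\|u\|\le1,\qquad\langle u,y\rangle=m+O(1),\qquad\|y\|\cos(\pi/M)-O(1)\le m\le\|y\|+O(1).$$
Consequently,
$$\Big\|u-\frac y{\|y\|}\Big\|\le\frac\pi M+o(1),\qquad\|mu-y\|\le\Big(\frac{2\pi}M+o(1)\Big)\|y\|. \tag{15}$$
Define
$$f(z)=m(GF_N(z)),\qquad h_N(z)=a(f(z)-b),$$
with $b$ chosen below. This network has width $4$ and depth at most $10\log_2N+5$.

We first check the Lipschitz bound. A nonzero point $y$ of the closed wedge is a positive multiple of $\mathbf e+t\mathbf n$ with $|t|\le2/N$, and $\langle w,\mathbf e+t\mathbf n\rangle\ge w_1/2$ for large $N$. Hence
$$\|G^{\mathrm T}Gy\|/\|Gy\|\le\|w\|+4\varepsilon/w_1 .$$
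As $F_N-F_N^0$ is bounded and $\|J_N\|\le1$, (15) gives
$$\|\nabla f\|\le\|w\|+4\varepsilon/w_1+\pi\|G\|/M+o(1).$$
By (12), for large $N$ this is below $\sqrt{\kappa-1}$ outside some ball. Inside that ball $f$ and $\nabla f$ are bounded, so a large $b$ makes $a'(f-b)\|\nabla f\|\le\sqrt{\kappa-1}$. Thus $h_N\in\mathcal H(\kappa)$.

Since $f\to\infty$ at infinity, $\nabla V=z+f\nabla f+O(1)$. By Lemma 1 and (15), the left side of (8) is at most $2\pi\|G\|^2/M\le CN^{-8}$. The right side is at least $cN^{-7}$. By Lemma 3, for all large $N$ the chain diverges on $h_N$ for every $\delta\in[d_1/N,d_2/N]$, where $[d_1,d_2]=\{2\pi/\Omega:\Omega\in\mathcal I\}$.

**Step 4: covering all step sizes.** Fix a large $N_0$ and put $N_{j+1}=\lfloor N_jd_2/d_1\rfloor$. This sequence grows geometrically, and consecutive intervals $[d_1/N_j,d_2/N_j]$ meet. We use three groups of decoders:

- The $O(L)$ decoders $h_{N_j}$ with $N_j\le2^{(L-5)/10}$ cover $[C2^{-L/10},d_2/N_0]$.
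- Finitely many decoders (11), independent of $L$, cover $[d_2/N_0,\gamma/\kappa]$. This follows from compactness and the openness noted after (11).
- The linear decoder covers $\delta>\gamma/\kappa$.

Let $h$ apply these decoders to disjoint blocks of latent coordinates, with one output for each block. Its Jacobian is block diagonal, so $h\in\mathcal H(\kappa)$. The chain splits into independent blocks, and at least one of them diverges for each $\delta\ge C2^{-L/10}$.

Equalize the depths with identity layers $y=a(y)-a(-y)$, placing all the matrices $G$ in the same layer. Every weight matrix is then block diagonal, with blocks of size at most $4$. Its entries are $O(1)$, except in that one layer, where they are $O(2^{L/20})$. Hence $\Pi(h)\le C^L$. ∎

### A.8 Proof of Theorem 3

Here $c,C$ depend only on $(\gamma,\kappa)$, while $C'$ may also depend on $h$ and $\delta$. Let $n=\lceil1/\delta\rceil$ and $\bar\eta=1+\sum_{k<n}\|\eta_k\|$. By (2), $\|W_{k+1}-W_k\|\le C\delta\|W_k\|+C'\bar\eta$ for $k<n$. For $\delta\le c$ and $k\le n$, it follows that
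$$c\|W_0\|-C'\bar\eta\le\|W_k\|\le C\|W_0\|+C'\bar\eta .$$

Let $E_k=h(\xi_{k+1})-h(\xi_k)-\delta J(\xi_k)\rho_k$. Expand the squares in $V$ and $Q$, and use (2) and (9) with $b=\nabla V(\xi_k)$. This gives
$$\Gamma(W_{k+1})-\Gamma(W_k)\le-\frac{\gamma\delta}2\|W_k\|^2+\langle h(\xi_k),E_k\rangle+C\delta^2\|W_0\|^2+C'\bar\eta(\|W_0\|+\bar\eta).$$
The position increments are $\delta\rho_k$, so $\Phi(\xi)\le C\sqrt r\,\delta\|W_0\|+C'\bar\eta$. Also $\|h(\xi_k)\|\le C\|W_0\|+C'\bar\eta$. Summing over $k<n$ and applying Lemma 4,
$$\Gamma(W_n)-\Gamma(W_0)\le-\Big[c-C\delta\big(1+\sqrt r\,2^L\Pi(h)\big)\Big]\|W_0\|^2+C'\bar\eta(\|W_0\|+\bar\eta).$$
Under the stated restriction on $\delta$, Young's inequality yields
$$\Gamma(W_n)\le(1-c)\Gamma(W_0)+C'\bar\eta^2 .$$
Since $\bar\eta$ has moments of all orders, iterating over blocks of $n$ steps and applying Minkowski's inequality proves stability. ∎

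### A.9 Proof of Theorem 4

Let $\Omega=\kappa^{1/4}$, $N=\lceil2\pi/(\delta\Omega)\rceil$ and $\theta=2\pi/N$. Let $A=I+ww^{\mathrm T}$ with $\|w\|^2=\kappa-1$. In the rotating frame, the linear part of (4) is
$$T=I+\delta\begin{pmatrix}-\Omega R_{\pi/2}&I\\-A&-\gamma I-\Omega R_{\pi/2}\end{pmatrix}+o(\delta).$$
Put $\omega^2=S-\gamma^2/4>0$ and $x=(s+\gamma/2)^2$. Diagonalizing the rotation as in A.6, the characteristic polynomial of the displayed block matrix, in the variable $s$, is
$$\big(x+(\Omega-\omega)^2\big)\big(x+(\Omega+\omega)^2\big)-D^2 .$$
At $s=0$ it equals $\sqrt\kappa\,[\gamma^2-(\sqrt\kappa-1)^2]<0$. As a quadratic in $x$ it thus has a root above $\gamma^2/4$. The other root is negative, because the two roots have negative sum.

The block matrix therefore has one simple positive eigenvalue and three with negative real part. So $T$ is expanding for small $\delta$. Since $c_1\ne0$, we have $v_\xi\ne0$, and we rotate $w$ to place $v_\xi$ in $\mathcal C_N$. Lemmas 1 and 2, applied to the decoder (11), finish the proof. ∎

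### A.10 Proof of Theorem 5

Here $c,C$ depend only on $(\gamma,\kappa,l)$, while $c',C'$ may also depend on $r$ and $B$. None depends on $\delta$. Let $P$ be the transition kernel of (5).

**Drift.** Fix $W_0=(\xi,\rho)$, and write $\Gamma=\Gamma(W_0)$, $U=\Gamma(W_1)-\Gamma$ and $b=\mathbb E\nabla V(\xi_1)$. By (2), for $j\le4l$,
$$(\mathbb E\|W_1-W_0\|^j)^{1/j}\le C\delta\|W_0\|+C'\sqrt\delta .$$
Since $\|\nabla\Gamma(w)\|\le C\|w\|+C'$, this implies
$$\mathbb E|U|^j\le C\delta^2\Gamma^j+C'\delta\Gamma^{j-1},\qquad2\le j\le2l .$$

By (6), $\mathbb EV(\xi_1)-V(\xi)=\delta\langle\rho,b\rangle$, which cancels the contribution of the first term in (9). Writing $\xi=\xi_1-\tau_0\rho$ and using (2),
$$\langle\xi,b\rangle\ge\|\xi\|^2-C\delta\|W_0\|^2-C'(1+\|W_0\|).$$
Therefore $\mathbb EU\le-c\delta\Gamma+C'\delta$ for $\delta\le\delta_0$. The binomial theorem now gives
$$P\Gamma^j\le(1-c\delta)\Gamma^j+C'\delta,\qquad1\le j\le2l, \tag{16}$$
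which proves the moment bound.

**Overlap.** Let $n=\lceil1/\delta\rceil$ and $s_k=(k/n)(1-k/n)$. For small $\delta$, Chebyshev's inequality shows that the event
$$\sum_{k<n}\tau_k\le3,\qquad\sum_{k<n}\tau_ks_k\ge\tfrac1{12}$$
has probability at least $1/2$. Condition on flight times in this event. Let $\bar W_k$ be the chain (5) started at zero with the force and the friction term deleted. Let $\nu$ be the law of $\bar W_n$.

For a starting point $w=(\xi,\rho)$, set
$$v_k=(1-k/n)\rho+s_ku,\qquad x_k=\xi+\sum_{j<k}\tau_jv_j,$$
with $u$ chosen so that $x_n=0$. Then $\|x_k\|+\|v_k\|\le C\|w\|$ and $\|v_{k+1}-v_k\|\le C\delta\|w\|$. The process $\bar W_k+(x_k,v_k)$ starts at $w$, obeys the position recursion of (5), and ends with law $\nu$. Its relative entropy with respect to the chain (5) from $w$ is
$$\frac1{4\gamma\delta}\sum_{k<n}\mathbb E\|v_{k+1}-v_k+\gamma\delta\rho_k+\delta\nabla V(\xi_{k+1})\|^2\le C'(1+\|w\|^2),$$
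where the expectation is under the shifted process.

For $w$ in a given ball, the conditional law $\mu_w$ of $W_n$ thus satisfies $\mathrm{KL}(\nu\|\mu_w)\le H$, with $H$ independent of $\delta$. By Markov's inequality, $\mu_w\ge e^{-4(H+1)}\nu$ on a set of $\nu$-measure at least $3/4$. Intersecting two such sets and averaging over the flight times shows that $P^n(w,\cdot)$ and $P^n(w',\cdot)$ have common mass at least $e^{-4(H+1)}/4$, for all $w,w'$ in the ball.

We use Harris' theorem in the following form (Hairer and Mattingly 2011; Hairer, Mattingly, and Scheutzow 2011). Suppose a Markov kernel $\mathsf P$ and a function $\mathsf V\ge1$ satisfy $\mathsf P\mathsf V\le q\mathsf V+C'$ with $q<1$. Suppose also that on each sublevel set of $\mathsf V$, any two transition laws have common mass bounded away from zero. Then $\mathsf P$ has a unique invariant law and converges to it geometrically in $\mathsf V$-weighted total variation, with constants determined by these bounds.

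Applying this to $P^n$ and $\Gamma^l$, and using (16) for intermediate times, we obtain an invariant law $\pi_\delta$ with
$$|P^k\varphi(w)-\pi_\delta\varphi|\le C'e^{-c'\delta k}\,\Gamma(w)^l. \tag{17}$$

**Bias.** Define the signed measure $m=(1-\delta\langle\rho,\nabla V(\xi)\rangle)\pi_W$. Applying (6) to $f(t)=\pi_W(\xi-t\rho,\rho)$ shows that the position update maps $m$ exactly to $\pi_W$. The velocity update maps $\pi_W$ to
$$\tilde\pi(\xi,\rho)=\pi(\xi)\,N\big(\rho;-\delta\nabla V(\xi),(1+\gamma^2\delta^2)I\big).$$
Hence $mP=\tilde\pi$.

The first-order Taylor polynomial of $\tilde\pi$ in $\delta$ is $m$. The gradient grows linearly, and the moments of $\pi$ are bounded in terms of $(\kappa,r,B)$. Taylor's formula for the Gaussian density therefore gives
$$\int\Gamma^l|\tilde\pi-m|\le C'\delta^2,\qquad\int\Gamma^l|\tilde\pi-\pi_W|\le C'\delta .$$
Since $\tilde\pi-m$ has total mass zero, (17) yields
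$$|\tilde\pi P^{k+1}\varphi-\tilde\pi P^k\varphi|=|(\tilde\pi-m)P^{k+1}\varphi|\le C'\delta^2e^{-c'\delta k}.$$
Summing over $k$ gives $|\pi_\delta\varphi-\bar\varphi|\le C'\delta$. Together with the average of (17) over $k<K$, this proves the bias bound.

**Mean squared error.** Let $\psi=\varphi-\pi_\delta\varphi$. By (16) and (17), for $j\le k$,
$$|\mathbb E\psi(W_j)\psi(W_k)|\le C'e^{-c'\delta(k-j)}\,\Gamma(W_0)^{2l}.$$
Summing over $j,k<K$ gives $\mathbb E(\hat\varphi-\pi_\delta\varphi)^2\le C'\Gamma(W_0)^{2l}/(K\delta)$. Combining this with the bound on $\pi_\delta\varphi-\bar\varphi$ completes the proof. ∎

## References

Ben-Tal, A., and Nemirovski, A. 2001. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26.

Bou-Rabee, N. 2026. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.

Goujaud, B.; Taylor, A.; and Dieuleveut, A. 2023. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

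Hairer, M., and Mattingly, J. C. 2011. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*.

Hairer, M.; Mattingly, J. C.; and Scheutzow, M. 2011. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probability Theory and Related Fields* 149.

Johnston, T.; Lytras, I.; Makras, N.; and Sabanis, S. 2025. The performance of the unadjusted Langevin algorithm without smoothness assumptions. arXiv:2502.03458.

Johnston, T.; Lytras, I.; and Sabanis, S. 2023. Kinetic Langevin MCMC sampling without gradient Lipschitz continuity: the strongly convex case. arXiv:2301.08039.

Kirillov, O. N. 2011. Brouwer's problem on a heavy particle in a rotating vessel: wave propagation, ion traps, and rotor dynamics. *Physics Letters A* 375.

Lessard, L.; Recht, B.; and Packard, A. 2016. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization* 26.

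Lytras, I., and Mertikopoulos, P. 2025. Contractive kinetic Langevin samplers beyond global Lipschitz continuity. arXiv:2509.12031.

Mackenzie, P. B. 1989. An improved hybrid Monte Carlo method. *Physics Letters B* 226.

Mattingly, J. C.; Stuart, A. M.; and Higham, D. J. 2002. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Processes and their Applications* 101.

Monmarché, P. 2020. Almost sure contraction for diffusions on $\mathbb R^d$. Application to generalised Langevin diffusions. arXiv:2009.10828.

Monmarché, P.; Rousset, M.; and Zitt, P.-A. 2020. Exact targeting of Gibbs distributions using velocity-jump processes. arXiv:2008.09360.

Montúfar, G.; Pascanu, R.; Cho, K.; and Bengio, Y. 2014. On the number of linear regions of deep neural networks. In *NeurIPS*.

Qiu, Y., and Wang, X. 2020. Stochastic approximate gradient descent via the Langevin algorithm. In *AAAI*. arXiv:2002.05519.

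Roberts, G. O., and Tweedie, R. L. 1996. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2.

Sharma, A. 2026. Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575.

Shen, R., and Lee, Y. T. 2019. The randomized midpoint method for log-concave sampling. In *NeurIPS*.

Ugrinovskii, V.; Petersen, I. R.; and Shames, I. 2022. Global convergence and asymptotic optimality of the heavy ball method for a class of non-convex optimization problems. arXiv:2202.02914.

Zhang, Q., and Cutkosky, A. 2024. Random scaling and momentum for non-smooth non-convex optimization. In *ICML*.
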